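# On the Approximability of Regression-Based Stopping Times

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the expected payoff of the best basis function weights can be secured in polynomial time when payoffs are nonnegative. We answer this for Van Roy's matrix thresholding problem, in which one threshold per date is fitted to $N$ sample paths. With unrestricted thresholds, the best possible factor is asymptotically $\ln N$, and a constant threshold attains it. With nonincreasing thresholds, the kind that regression produces, the best possible factor is 2, up to an arbitrarily small loss. For payoffs in $[0,1]$ and thresholds consisting of $k$ nonincreasing runs, we determine the entire curve relating optimal payoff to efficiently attainable payoff. It coincides with the Hill–Kertz prophet curve for $k+1$ dependent random variables. The lower bounds assume only that P ≠ NP.

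## 1 Introduction

A regression-based stopping time terminates when the current payoff reaches a weighted sum of basis functions. The weights are usually fitted to a continuation value function [16], although the quantity of real interest is expected payoff. Van Roy [17] justified this indirect approach by proving that maximizing expected payoff over weights is NP-hard, even within a logarithmic factor. His proof uses one indicator basis function per date, so that the weights are thresholds. The resulting *matrix thresholding problem* is also what one faces when fitting an exercise boundary to simulated paths, as in Andersen's method for Bermudan swaptions [2].

The logarithmic factor in [17] depends on negative payoffs. The reduction subtracts a constant from a matrix with entries in $\{0,1,2\}$, so that the optimal value becomes minus the size of a set cover. Without this subtraction, a constant threshold is within a factor of $3/2$ of optimal. Options have nonnegative payoffs, so it is natural to ask what can be achieved in that case.

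The answer depends on how often the thresholds may rise. If they are unrestricted, the best constant threshold is within a factor of $1+\ln N$ of optimal, where $N$ is the number of paths. We show that attaining $(1-\epsilon)\ln N$ is NP-hard.

Regression, however, always produces nonincreasing thresholds in this setting. We give a polynomial-time algorithm that comes within a factor of $2+\epsilon$ of the best nonincreasing thresholds, whatever the horizon, the range of payoffs, and the dependence across dates. We also show that attaining $2-\epsilon$ is NP-hard.

For payoffs in $[0,1]$, we obtain a complete description that connects these two cases. Let

$$f_k(x)=x+kx\,(1-x^{1/k}),\qquad f_\infty(x)=x-x\ln x .$$

Suppose that some threshold sequence with $k$ nonincreasing runs earns $f_k(x)$. Then one earning $x-\epsilon$ can be found in polynomial time, while finding one that earns $x+\epsilon$ is NP-hard. Hill and Kertz [13] showed that $f_k(x)$ is the most that a prophet can earn from $k+1$ dependent $[0,1]$-valued variables whose optimal stopping value is $x$. Unlimited computation is therefore worth exactly as much, in the worst case, as foresight of $k+1$ observations.

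Apart from [17], the closest work on stopping is that of Guan and Mišić [12] and Sturt [15]. They prove NP-hardness for randomized linear policies and for a robust formulation, respectively. Sturt also optimizes a surrogate objective by maximal closure, an idea related to one half of our factor-2 algorithm. The other half is the approximation scheme of Aggarwal, Feder, Motwani, and Zhu [1] for the price ladders of [14].

Our hardness proof stacks payoff scales, as in work on pricing [5] and assortment optimization [3], where bounds of the form $\log^{1-\epsilon}$ were obtained. To our knowledge, the sharp logarithmic bound, the factor 2, and the computational role of the curves $f_k$ are new.

## 2 Preliminaries

### 2.1 Problem Formulation

The input is an $M\times N$ matrix $A$ with nonnegative rational entries. Rows are dates and columns are paths of discounted payoffs. We draw a column $j$ uniformly at random and write $X_t=A_{tj}$.

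A *threshold vector* is a vector $\theta\in[0,\infty)^M$ with $\theta_M=0$, so that termination is forced at the last date. Its stopping time and expected payoff are

$$\tau(\theta)=\min\{t \mid X_t\ge\theta_t\},\qquad J(\theta)=E[X_{\tau(\theta)}].$$

Maximizing $J$ is the matrix thresholding problem of [17], with the objective divided by $N$.

Let $\Theta_k$ consist of the threshold vectors for which $\{1,\dots,M\}$ can be split into at most $k$ intervals, called *runs*, on each of which $\theta$ is nonincreasing. Let $\Theta_\infty$ consist of all threshold vectors, and define

$$V_k=\max_{\theta\in\Theta_k}J(\theta).$$

An algorithm approximates $V_k$ within a factor of $c$ if it returns $\theta\in\Theta_k$ with $cJ(\theta)\ge V_k$. In statements about running time, $k$ and $\epsilon$ are fixed.

### 2.2 Relation to Regression

Consider a Markov chain that moves from an initial state to $(1,j)$, with $j$ uniform. It then visits $(2,j),\dots,(M,j)$ and is absorbed. Given a discount factor $\alpha\in(0,1)$, let $g(t,j)=\alpha^{-t}A_{tj}$, and let $g=0$ elsewhere. Use the indicators of dates $0,\dots,M$ as basis functions.

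Nothing is lost by taking nonnegative weights with $r_0>0$ and $r_M=0$. The greedy policy then earns $J(\theta)$, where $\theta_t=\alpha^t r_t$. Our problem is thus a special case, with $g\ge0$, of the finite-state regression-based stopping problem of [17].

With this basis, least squares amounts to averaging over paths. Projection of the continuation value and approximate value iteration [16] give, respectively,

$$\theta_t=E\Big[\max_{s>t}X_s\Big]\qquad\text{and}\qquad \theta_t=E\big[\max(X_{t+1},\theta_{t+1})\big].$$

Both vectors belong to $\Theta_1$. Neither approximates $V_1$ within a constant factor. For example, if $M=2$ and the only nonzero column is $(1/N,1)$, both earn $V_1/N$.

### 2.3 Constant Thresholds

Each $f_k$ is a continuous increasing bijection of $[0,1]$, and $f_k\to f_\infty$ pointwise. For a nonnegative random variable $Z$ with finitely many values, let

$$\operatorname{rev}(Z)=\max_{y\ge0}\,y\Pr(Z\ge y).$$

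The following argument is standard in prophet inequalities and pricing.

**Lemma 1** *Let $\theta$ be the best vector of the form $(y,\dots,y,0)$. Then $V_\infty\le(1+\ln N)J(\theta)$. If all entries lie in $[0,1]$, then $V_\infty\le f_\infty(J(\theta))$.*

**Proof:** Let $Z=\max_tX_t$ and $x=\operatorname{rev}(Z)$. Threshold $y$ earns at least $y\Pr(Z\ge y)$, so $J(\theta)\ge x$. Also $V_\infty\le E[Z]$. The $j$th largest column maximum is at most $Nx/j$, which gives $E[Z]\le x\sum_{j\le N}1/j$. If $Z\le 1$, then $E[Z]\le\int_0^1\min(1,x/y)\,dy=f_\infty(x)$. ■

## 3 Hardness of Maximizing Expected Payoff

This section establishes two lower bounds. The matrices we construct have entries that are ratios of polynomially bounded integers, so both bounds hold in the strong sense.

**Theorem 1** *For every $\epsilon\in(0,1)$, approximating $V_\infty$ within a factor of $(1-\epsilon)\ln N$ is NP-hard.*

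**Theorem 2** *For all $k\in\{1,2,\dots,\infty\}$, $x\in(0,1)$, and sufficiently small $\epsilon>0$, it is NP-hard to distinguish between*

$$V_k\ge f_k(x)-\epsilon\qquad\text{and}\qquad V_\infty\le x+\epsilon$$

*for matrices with entries in $[0,1]$.*

The second alternative bounds $V_\infty$. Hence an algorithm that competes with $\Theta_k$ cannot improve its guarantee by using more runs.

### 3.1 A Covering Problem

A *two-color system* consists of a blue set $B$, a red set $R$, and pairs of subsets $B_i\subseteq B$, $R_i\subseteq R$ for $i=1,\dots,m$. A set $U\subseteq\{1,\dots,m\}$ *covers* the elements of $B_i$ and $R_i$ for each $i\in U$. With $\beta\in B$ and $\rho\in R$ independent and uniform, define

$$\operatorname{score}(U)=\Pr(U\text{ covers }\beta)\,\Pr(U\text{ does not cover }\rho).$$

We need a variant of the hardness results for red-blue set cover [4] and for agreement with monomials [8]. We derive it from label cover.

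A label cover instance consists of a bipartite multigraph with edge set $\mathcal E$, an alphabet $\Sigma$, and a set of allowed label pairs for each edge. Its value is the largest fraction of edges satisfied by a labeling of the vertices. Dinur and Steurer [6, Corollary 1.4] prove that, for every constant $c$, it is NP-hard to distinguish value 1 from value at most $(\log n)^{-c}$, for instances of size $n$ with $|\Sigma|\le n$.

If edges carry weights $w_e$ summing to one, we replace each edge by $\lfloor2w_e|\mathcal E|\rfloor$ copies. This preserves value 1 and at most doubles any value. Throughout, we may assume that $n$ is large.

**Lemma 2** *Let $\delta=\lceil\log n\rceil^{-2}$. Given $n$ and a two-color system of size polynomial in $n$, it is NP-hard to distinguish between the following cases:*

*(Yes) Some $U$ has $\operatorname{score}(U)\ge1-\delta$.*

*(No) Every $U$ has $\operatorname{score}(U)\le\delta$.*

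**Proof:** Start from an unweighted label cover instance whose value is either 1 or at most $2(\log n)^{-15}$. Create an index $i=(e,a,a')$ for each edge $e=(v,v')$ and each allowed pair $(a,a')$. We say that $i$ assigns $a$ to $v$ and $a'$ to $v'$. Let $B=\mathcal E$ and $B_i=\{e\}$.

The red elements will test whether too many labels have been assigned. Let $\Omega$ be the set of triples $(e,v,a)$, where $v$ is an endpoint of $e$ and $a\in\Sigma$. Let $\Omega_i$ consist of all triples $(e',v,a)\in\Omega$ such that $i$ assigns $a$ to $v$.

Choose a power of two $q\in[2|\mathcal E|/\delta,\,4|\mathcal E|/\delta)$. Let $R$ be a pairwise independent family of maps $\rho:\Omega\to\{0,\dots,q-1\}$ with uniform marginals. Affine maps over a binary field with at least $\max(|\Omega|,q)$ elements, truncated to $\log_2q$ bits, give such a family of polynomial size. Put $\rho$ in $R_i$ if it vanishes somewhere on $\Omega_i$.

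Given $U$, let $\Lambda_v$ be the set of labels that members of $U$ assign to $v$, and let $\Omega_U=\bigcup_{i\in U}\Omega_i$. Then

$$|\Omega_U|=\sum_{(v,v')\in\mathcal E}\big(|\Lambda_v|+|\Lambda_{v'}|\big).\tag{3.1}$$

If a labeling satisfies every edge, let $U$ consist of the indices that agree with it. All blue elements are covered. Since $|\Omega_U|=2|\mathcal E|$, the fraction of red elements covered is at most $2|\mathcal E|/q\le\delta$. This is the Yes case.

Conversely, suppose that $\operatorname{score}(U)>\delta$, so that both factors of the score exceed $\delta$. The number of zeros of $\rho$ on $\Omega_U$ has mean $|\Omega_U|/q$ and variance at most its mean. By Chebyshev's inequality,

$$\delta<\Pr(U\text{ does not cover }\rho)\le q/|\Omega_U|.$$

Hence $|\Omega_U|<4|\mathcal E|/\delta^2$. By (3.1), less than a fraction $\delta/2$ of the edges have $|\Lambda_v|+|\Lambda_{v'}|>8/\delta^3$. Therefore more than a fraction $\delta/2$ are covered and satisfy $|\Lambda_v||\Lambda_{v'}|\le16/\delta^6$.

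Label each vertex independently and uniformly from $\Lambda_v$, or arbitrarily if this set is empty. Each of those edges is satisfied with probability at least $\delta^6/16$. The label cover value thus exceeds $\delta^7/32$, which exceeds $2(\log n)^{-15}$ for large $n$. ■

### 3.2 The Reduction

The next lemma takes any payoff distribution and produces a matrix whose optimal value is close either to its mean or to at most its single-threshold revenue.

**Lemma 3** *Let $Z$ be uniform on a list of $K$ rational numbers in $(0,1]$, possibly with repetitions, having $L\ge2$ distinct values. From this list and a system as in Lemma 2, one can construct in polynomial time a matrix with entries in $[0,1]$ and $N=K|B||R|$ columns such that*

$$V_{L-1}\ge(1-\delta)^2E[Z]\quad\text{in the Yes case},$$

$$V_\infty\le\operatorname{rev}(Z)+\delta E[Z]\quad\text{in the No case}.$$

**Proof:** Let $v_1<\dots<v_L$ be the distinct values. Create a column for each choice of a list position, a blue element, and a red element. A random column is described by independent variables $(\ell,\beta,\rho)$, where $Z=v_\ell$.

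The rows form blocks $h=1,\dots,L-1$, followed by one final row. Block $h$ consists of rows $(h,1),\dots,(h,m)$. For $0\le i\le m$, let $w_{h,i}=v_h(1-\delta i/m)$. The entry in row $(h,i)$ is

$$\begin{cases}w_{h,i}&\text{if }\ell=h\text{ and }\beta\in B_i,\\ w_{h,i}&\text{if }\ell>h\text{ and }\rho\in R_i,\\ 0&\text{otherwise.}\end{cases}$$

The entry in the final row is $v_L$ if $\ell=L$ and zero otherwise. No entry of a column exceeds $v_\ell$.

*Yes case.* Take $U$ with score at least $1-\delta$, and set

$$\theta_{(h,i)}=\begin{cases}w_{h,i}&\text{if }i\in U,\\ w_{h,i-1}&\text{if }i\notin U.\end{cases}$$

These thresholds are nonincreasing within each block, and the final zero extends the last run. Hence $\theta\in\Theta_{L-1}$.

Row $(h,i)$ stops a surviving column exactly when $i\in U$ and the entry is positive. Suppose that $U$ covers $\beta$ but not $\rho$. Then the column survives all blocks $h<\ell$ and earns at least $(1-\delta)v_\ell$. This event is independent of $\ell$ and has probability at least $1-\delta$, which proves the first bound.

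*No case.* Consider any $\theta$. Raising a zero threshold in row $(h,i)$ to $w_{h,i}$ affects only columns that would have earned zero. We may therefore assume that every threshold before the final row is positive. Let

$$U_h=\{i\mid\theta_{(h,i)}\le w_{h,i}\}.$$

Let $h(\rho)$ be the first $h<L$ for which $U_h$ covers $\rho$, with $h(\rho)=L$ if there is none.

A column with $\ell>h(\rho)$ stops by the end of block $h(\rho)$. Thus every column with $\ell\ge h(\rho)$ earns at most $v_{h(\rho)}$. Conditional on $\rho$, these columns contribute at most

$$v_{h(\rho)}\Pr\big(Z\ge v_{h(\rho)}\,\big|\,\rho\big)\le\operatorname{rev}(Z).$$

A column with $\ell<h(\rho)$ survives all blocks before $\ell$ and has only zeros after block $\ell$. Its red element is not covered by $U_\ell$, and it earns a positive amount only if $U_\ell$ covers $\beta$. These columns contribute at most

$$\sum_{\ell<L}v_\ell\Pr(Z=v_\ell)\operatorname{score}(U_\ell)\le\delta E[Z].$$

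Adding the two contributions proves the second bound. ■

**Proof of Theorem 1:** Fix an integer $c\ge1/\epsilon$, let $L=(n|B||R|)^c$, and let $Z$ be uniform on $\{1,1/2,\dots,1/L\}$. Then $\operatorname{rev}(Z)=1/L$ and $E[Z]=H_L/L$, where $H_L=\sum_{j\le L}1/j$.

The ratio between the two bounds of Lemma 3 is

$$\frac{(1-\delta)^2H_L}{1+\delta H_L}=(1-o(1))H_L,$$

because $H_L=O(\log n)$. Since $N\le L^{1+1/c}$, we have $H_L\ge\frac{c}{c+1}\ln N$. The ratio therefore exceeds $(1-\epsilon)\ln N$ for large $n$. An algorithm attaining that factor would distinguish the two cases of Lemma 2. ■

**Proof of Theorem 2:** First let $k$ be finite. By continuity, we may assume that $\lambda=x^{1/k}$ is rational. Take $L=k+1$ and

$$v_\ell=\lambda^{k+1-\ell},\qquad\Pr(Z\ge v_\ell)=\lambda^{\ell-1}.$$

This distribution is represented by a list of constant length. It satisfies $\operatorname{rev}(Z)=x$ and

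$$E[Z]=x+\sum_{\ell=2}^{k+1}(v_\ell-v_{\ell-1})\frac{x}{v_\ell}=x+kx(1-\lambda)=f_k(x).$$

Since $\delta\to0$, Lemma 3 gives the result. The case $k=\infty$ follows by choosing a large finite $k$ and using $V_\infty\ge V_k$. ■

The construction has two further consequences. First, the No case uses only $0<w_{h,i}\le v_h$. We could instead choose $w_{h,i}\in[(1-\delta)v_h,v_h]$ strictly increasing down the rows, and disable a row by placing its threshold just above its positive value. Theorem 1 therefore also holds for thresholds that are *nondecreasing* before the final date. The direction of monotonicity matters.

Second, each row has a single positive value. It can be read as a product with that price, and each column as a customer who buys the first offered product in its support. The proof thus shows that ranking-based assortment optimization is NP-hard to approximate within $(1-\epsilon)\ln(p_{\max}/p_{\min})$, where $p_{\max}$ and $p_{\min}$ are the extreme prices. This sharpens the bound of order $\log^{1-\epsilon}(p_{\max}/p_{\min})$ in [3].

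## 4 Approximation Algorithms

We now show that Theorem 2 is sharp for every $k$ and $x$. We then obtain a multiplicative guarantee for $k=1$ that requires no bound on payoffs.

### 4.1 Bounded Payoffs

Expected payoff is discontinuous in the thresholds, so rounding them to a fine grid can be costly. We will see that choosing which way to round is itself a stopping problem, with one observation for each run and one final observation.

To use this, we need the inequality of Hill and Kertz [13] to hold for threshold rules, whereas they allow history-dependent rules. Our proof treats a random threshold as a way of selling fractions of an asset, as in one-way trading [7].

**Lemma 4** *Let $k$ be finite and $x\in(0,1)$. Let $Y_1,\dots,Y_{k+1}$ be $[0,1]$-valued random variables with $E[\max_iY_i]\ge f_k(x)$. There are constants $s_1,\dots,s_k$ and $s_{k+1}=0$ such that $\sigma=\min\{i\mid Y_i\ge s_i\}$ satisfies $E[Y_\sigma]\ge x$.*

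**Proof:** For $u\ge0$, let $\psi_0(u)=0$ and $\psi_m(u)=\max(1-u/m,0)^m$ for $m\ge1$. This quantity is nonincreasing in $u$ and, by the arithmetic-geometric mean inequality, nondecreasing in $m$.

Let $\gamma=(k+1)(1-x^{1/k})$, and let $\sigma(u)$ be the rule with thresholds $s_i=\psi_{k+1-i}(u)$. We will prove the pathwise inequality

$$\psi_{k+1}(\gamma)+\int_0^\gamma Y_{\sigma(u)}\,du\ \ge\ \max_iY_i.\tag{4.1}$$

Since $f_k(x)=\psi_{k+1}(\gamma)+\gamma x$, taking expectations then shows that $E[Y_{\sigma(u)}]\ge x$ for some $u$.

For $i\le k$, the condition $Y_i\ge\psi_{k+1-i}(u)$ is equivalent to

$$u\ge c_i:=(k+1-i)\big(1-Y_i^{1/(k+1-i)}\big).$$

Set $c_{k+1}=0$, $u_0=\gamma$, and $u_i=\min(u_{i-1},c_i)$. For $u\in[0,\gamma)$, we have $\sigma(u)=i$ exactly when $u\in[u_i,u_{i-1})$. Define

$$W_0=\psi_{k+1}(\gamma),\qquad W_i=W_{i-1}+Y_i(u_{i-1}-u_i).$$

This sequence is nondecreasing, and $W_{k+1}$ is the left side of (4.1).

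We claim that $W_i\ge\psi_{k+1-i}(u_i)$ for $0\le i\le k$. This holds for $i=0$. For the inductive step, write $m=k+1-i$. If $u_i=u_{i-1}$, the claim follows from $\psi_{m+1}\ge\psi_m$.

Otherwise, let $z=Y_i^{1/m}$ and $w=\max(1-u_{i-1}/(m+1),0)$. Then $u_i=m(1-z)$ and $u_{i-1}\ge(m+1)(1-w)$. Hence

$$\begin{aligned}W_i&\ge w^{m+1}+z^m\big((m+1)(1-w)-m(1-z)\big)\\&=z^m+\big(w^{m+1}+mz^{m+1}-(m+1)wz^m\big)\\&\ge z^m=\psi_m(u_i),\end{aligned}$$

again by the arithmetic-geometric mean inequality. This proves the claim.

Since $u_i\le c_i$, the claim gives $W_i\ge Y_i$ for $1\le i\le k$. Finally,

$$W_{k+1}\ge\max(1-u_k,0)+u_kY_{k+1}\ge Y_{k+1}.$$

This proves (4.1). ■

**Theorem 3** *For every $k\in\{1,2,\dots,\infty\}$ and $\epsilon>0$, there is a polynomial-time algorithm that, given a matrix with entries in $[0,1]$, returns $\theta\in\Theta_k$ with*

$$J(\theta)\ge f_k^{-1}(V_k)-\epsilon.$$

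**Proof:** For $k=\infty$, use Lemma 1. For finite $k$, let $\eta$ be the reciprocal of a large integer, and let $G=\{0,\eta,2\eta,\dots,1+\eta\}$. The algorithm evaluates every vector in $\Theta_k\cap G^M$ and returns the best. Such a vector has at most $k|G|$ constant pieces, so there are at most $(M|G|)^{k|G|}$ candidates.

Let $\theta$ attain $V_k$, with runs $I_1,\dots,I_k$, some possibly empty. Truncating its components at $1+\eta$ changes nothing. Let $\theta^-$ and $\theta^+$ be its downward and upward roundings to $G$. Write $\tau=\tau(\theta)$ and $\tau^+=\tau(\theta^+)$, so that $\tau\le\tau^+$.

Call a date $t$ *marginal* if $t<\tau^+$ and $X_t\ge\theta^-_t$. For $i\le k$, let $Y_i$ be the value of $\theta^-$ at the first marginal date in $I_i$, or zero if there is none. By monotonicity, $\theta_t^-\le Y_i$ at every marginal date $t\in I_i$. Let $Y_{k+1}=X_{\tau^+}$. All these variables lie in $[0,1]$.

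If $\tau=\tau^+$, then $X_\tau=Y_{k+1}$. Otherwise $\tau$ is a marginal date in some run $I_i$, and $X_\tau<\theta^+_\tau\le Y_i+\eta$. Therefore

$$E\big[\max_iY_i\big]\ge V_k-\eta.\tag{4.2}$$

Given $s_1,\dots,s_k$, define a vector $\hat\theta$ by

$$\hat\theta_t=\begin{cases}\theta_t^-&\text{if }\theta_t^-\ge s_i,\\ \theta_t^+&\text{otherwise,}\end{cases}\qquad t\in I_i.$$

Within a run, the dates in the first case precede those in the second. If $t$ is in the first case and $t'$ is in the second, then $\theta_t^->\theta_{t'}^-$, so $\theta_t^-\ge\theta_{t'}^+$. Thus $\hat\theta$ is nonincreasing on each run and is one of the candidates.

The rule $\hat\theta$ stops at the first marginal date $t$ with $\theta_t^-\ge s_i$, where $I_i$ contains $t$. If there is no such date, it stops at $\tau^+$. With $\sigma$ as in Lemma 4, no such date lies in a run $I_i$ with $i<\sigma$. There are three cases:

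1. If $\sigma=k+1$, the rule earns $Y_{k+1}$.
2. If $\sigma\le k$ and $I_\sigma$ contains a marginal date, the rule stops at the first one and earns at least $Y_\sigma$.
3. Otherwise, $Y_\sigma=0$.

Hence $J(\hat\theta)\ge E[Y_\sigma]$. By (4.2) and Lemma 4, some candidate earns at least $f_k^{-1}(\max(V_k-\eta,0))$. Since $f_k^{-1}$ is uniformly continuous, a choice of $\eta$ depending only on $k$ and $\epsilon$ suffices. ■

Together, Theorems 2 and 3 identify the infimum of the additive losses that polynomial-time algorithms can guarantee, unless P = NP. For finite $k$, it is

$$\max_{x\in[0,1]}\big(f_k(x)-x\big)=\Big(\frac{k}{k+1}\Big)^{k+1}.$$

This is $1/4$ for nonincreasing thresholds and $8/27$ when one rise is allowed. For unrestricted thresholds, it is $1/e$.

### 4.2 Nonincreasing Thresholds

Theorem 3 says little when $V_1$ is small relative to the largest payoff, as it can be for an option that is far out of the money. We now give an algorithm that covers this case.

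Let $G$ now consist of zero, the entries of $A$, and one number larger than all entries. Let $\mathcal L=\Theta_1\cap G^M$. Truncating thresholds at $\max G$ and rounding them up to $G$ preserves both monotonicity and the stopping time. Hence $V_1$ is attained in $\mathcal L$. This set is closed under componentwise minimum $\wedge$ and maximum $\vee$.

We split the payoff into the threshold and the overshoot. With $\tau=\tau(\theta)$,

$$J(\theta)=C(\theta)+E[X_\tau-\theta_\tau],\qquad\text{where }C(\theta)=E[\theta_\tau].$$

The key step is to find a function that lies between the expected overshoot and the expected payoff and that can be maximized exactly. For $y>0$, define

$$\sigma_y(\theta)=\min\{t\mid\theta_t\le\min(X_t,y)\},\qquad S(\theta)=\int_0^\infty\Pr\big(X_{\sigma_y(\theta)}\ge y\big)\,dy.$$

Thus $\sigma_y$ follows the threshold rule, but only from the first date at which the threshold is at most $y$.

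**Lemma 5** *For every $\theta\in\mathcal L$,*

$$E[X_\tau-\theta_\tau]\le S(\theta)\le J(\theta).$$

*Moreover, $S$ is supermodular on $\mathcal L$ and can be maximized over $\mathcal L$ in polynomial time.*

**Proof:** Fix a path and $y>0$, and let $D(\theta)=\mathbf 1(X_{\sigma_y(\theta)}\ge y)$. If $\theta_\tau\le y$, then $\sigma_y(\theta)=\tau$. If $\theta_\tau>y$, then $X_\tau>y$. In either case,

$$\mathbf 1(\theta_\tau\le y\le X_\tau)\le D(\theta)\le\mathbf 1(y\le X_\tau).$$

Integrating over $y$ and taking expectations gives the bounds.

For supermodularity, it suffices to show that

$$D(\theta\wedge\theta')+D(\theta\vee\theta')\ge D(\theta)+D(\theta').\tag{4.3}$$

Let $t=\sigma_y(\theta)$ and $t'=\sigma_y(\theta')$, and assume without loss of generality that $t\le t'$. Then $\sigma_y(\theta\wedge\theta')=t$, so $D(\theta\wedge\theta')=D(\theta)$. This settles the case $D(\theta')=0$.

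Suppose that $D(\theta')=1$. Then $X_{t'}\ge y$ and $\theta'_{t'}\le y$. Because $\theta$ is nonincreasing, we also have $\theta_{t'}\le\theta_t\le y$. Thus date $t'$ meets the condition defining $\sigma_y(\theta\vee\theta')$. No earlier date does, since $\theta\vee\theta'\ge\theta'$. Hence $D(\theta\vee\theta')=1$, which proves (4.3).

The integrand defining $S$ is constant between consecutive elements of $G$ and vanishes beyond $\max G$. So $S$ can be evaluated in polynomial time. Represent $\theta$ by the set

$$\{(t,y)\mid t<M,\ y\in G,\ 0<y\le\theta_t\}.$$

This identifies $\mathcal L$ with the downward closed subsets of $\{1,\dots,M-1\}\times(G\setminus\{0\})$, and it turns $\wedge$ and $\vee$ into intersection and union.

A rational-valued submodular function on the downward closed subsets of an explicitly given finite partial order can be minimized in polynomial time, given an evaluation oracle [10, 11]. Applying this to $-S$ completes the proof. ■

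For nonincreasing thresholds, $\theta_\tau=\max\{\theta_t\mid X_t\ge\theta_t\}$. Maximizing $C$ is therefore the max-buying pricing problem with a price ladder, for which [1] gives an approximation scheme. We include a version of that argument for completeness.

**Lemma 6** *For every $\epsilon>0$, one can compute in polynomial time a vector $\theta\in\Theta_1$ with $(1+\epsilon)C(\theta)\ge\max_{\mathcal L}C$.*

**Proof:** Choose a rational $\lambda\in(0,1)$ and an integer $d$ with $\lambda(1-\lambda^d)\ge1/(1+\epsilon)$. Let $p_\ell=\lambda^{\ell-1}\max G$ for $\ell=1,\dots,L$. Here $L$ is the first index at which $p_L$ is at most the smallest positive element of $G$, so $L$ is polynomial in the input length.

A *ladder* is specified by dates $0=t_0\le t_1\le\dots\le t_L<M$. Its threshold is $p_\ell$ on $(t_{\ell-1},t_\ell]$ and zero after $t_L$. Rounding down the positive components of a vector in $\mathcal L$ to the values $p_\ell$ gives a ladder. This retains at least a fraction $\lambda$ of $C$, because every date that met its threshold still does.

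For a ladder, let $a_\ell$ indicate that $X_t\ge p_\ell$ for some $t\in(t_{\ell-1},t_\ell]$, with $a_\ell=0$ for $\ell\le0$. Define

$$\hat C=\sum_{\ell=1}^Lp_\ell\,E\Big[a_\ell\prod_{i=1}^d(1-a_{\ell-i})\Big].$$

On each path, the first index with $a_\ell=1$ contributes $\theta_\tau$, and if there is none, $\theta_\tau=0$. Any two contributing indices differ by more than $d$. Hence

$$C\le\hat C\le C/(1-\lambda^d).$$

The $\ell$th term of $\hat C$ depends only on $t_{\ell-d-1},\dots,t_\ell$. Dynamic programming therefore maximizes $\hat C$ using $O(LM^{d+2})$ evaluations of terms. The maximizer has $C\ge\lambda(1-\lambda^d)\max_{\mathcal L}C$. ■

**Theorem 4** *For every $\epsilon\in(0,1)$, $V_1$ can be approximated within a factor of $2+\epsilon$ in polynomial time. Approximating it within a factor of $2-\epsilon$ is NP-hard.*

**Proof:** Let $\theta^S$ maximize $S$, let $\theta^C$ be the vector from Lemma 6, and return whichever earns more. If $\theta^*\in\mathcal L$ attains $V_1$, then Lemmas 5 and 6 and the inequality $C\le J$ give

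$$\begin{aligned}V_1&\le S(\theta^*)+C(\theta^*)\\&\le S(\theta^S)+(1+\epsilon)C(\theta^C)\\&\le(2+\epsilon)\max\big(J(\theta^S),J(\theta^C)\big).\end{aligned}$$

Hardness follows from Theorem 2, since $f_1(x)/x=2-x$ and $x$ can be taken arbitrarily small. ■

The algorithms of this section use the matrix only through its set of entries and the evaluation of $J$, $S$, and the terms of $\hat C$. These quantities can be computed by forward recursion when $X_t$ is a function of the date and the state of an explicitly given finite Markov chain. Theorems 3 and 4 therefore hold for every such chain, with running time polynomial in its description and the horizon.

## 5 Conclusion

For nonnegative payoffs and one weight per date, the difficulty of maximizing expected payoff is governed by how often the thresholds may rise. Without a restriction, no efficient algorithm improves asymptotically on the worst-case guarantee of a constant threshold, unless P = NP. Within the nonincreasing class, which contains the outputs of both projection and approximate value iteration, essentially half of the optimal payoff can always be secured, and this is best possible. For bounded payoffs, the Hill–Kertz curves describe these cases and all those in between.

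We have not determined the best purely multiplicative factor for $1<k<\infty$. Theorem 2 shows that it is at least $k+1$. It is at most $2k+\epsilon$, by Theorem 4 and the inequality $V_k\le kV_1$. To see this inequality, keep the thresholds of one run, make earlier thresholds prohibitively large, and set later ones to zero. The resulting vector is nonincreasing and collects all the payoff originally earned in that run.

It would also be useful to identify richer basis functions for which a shape constraint on the weights yields a supermodular surrogate like that of Lemma 5. Other parametric exercise rules used in practice [9] are natural candidates.
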